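# Quantile regression with generalized multiquadric loss in growing dimension: the thresholds $n^{3/4}$ and $n^{4/5}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Zheng and Zhu smoothed the check loss by a generalized multiquadric (GMQ) function with shape parameter $c$. For a fixed number $p$ of bounded covariates they gave the convergence rate $n^{-1/2}+b$, where $b=c^2|\ln c|$. We find the worst-case rate under the same assumptions when $p\ln^3n=o(n)$, for all small $c\ge0$. It is
$$\sqrt{p/n}+b+\sqrt p\,(b+p/n)^2,$$
and our upper and lower bounds differ only by a factor $\ln^2n$ on the last $p/n$. The case $c=0$ is ordinary quantile regression. Up to logarithms, that estimator has the rate $\sqrt{p/n}$ exactly as far as $p=n^{3/4}$, and is consistent exactly as far as $p=n^{4/5}$. Earlier guarantees for general bounded covariates stopped at $p=n^{1/2}$. We also give a constrained GMQ estimator with rate $\sqrt{p/n}+b$ in the whole range.

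## 1. Introduction

Regression quantiles go back to Koenker and Bassett [10]. Fix $\tau\in(0,1)$, and let $(x_i,y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, where
$$Y=X^\top\beta^*+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid X)=\tau. \tag{1.1}$$
The classical estimator minimizes the average of the check loss $\rho_\tau(t)=t(\tau-1\{t<0\})$ over the residuals.

The kink of $\rho_\tau$ has led to several smooth substitutes. Horowitz [9] smoothed the indicator, while Fernandes et al. [5] and He et al. [8] convolved the loss with a kernel. Gao, Zheng and Zhu [6] proposed the GMQ loss and its estimator,
$$\rho_{\tau,c}(t)=\frac{(2\tau-1)t+\sqrt{c^2+t^2}}2,\qquad \hat\beta_c\in\operatorname*{argmin}_{\beta}R_{n,c}(\beta),\qquad R_{n,c}(\beta)=\frac1n\sum_{i=1}^n\rho_{\tau,c}(y_i-x_i^\top\beta).$$
Put $b=c^2|\ln c|$, with $b=0$ when $c=0$. For fixed $p$, bounded covariates and a positive density with bounded derivative, their Theorem 2.1 states that
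$$\|\hat\beta_c-\beta^*\|=O_p(n^{-1/2}+b). \tag{1.2}$$

Smoothing is meant for large problems, so the dependence on $p$ matters. Known results in growing dimension are of two kinds.

The first kind asks more of the design. Pan and Zhou [15] obtain the rate $\sqrt{p/n}$ for sub-Gaussian covariates. He et al. [8] obtain $\sqrt{p/n}+c^2$ for convolution smoothing when the covariates are sub-exponential in every direction. For the Huber loss, d'Orsi et al. [4] assume that the column space has no nearly sparse vectors. Cattaneo et al. [3] treat locally supported bases. Bounded components imply none of these conditions with constants free of $p$.

The second kind covers general bounded designs but restricts $p$. Yohai and Maronna [20] need $p^2=o(n)$ for M-estimators. Belloni et al. [1] need the same, up to logarithms, for quantile regression. Mammen [13] reaches $p$ of nearly $n^{2/3}$ for a fixed smooth score, which excludes $c\to0$. We know of no result that decides how far $p$ may grow for general bounded covariates.

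We prove that, whenever $p\ln^3n=o(n)$,
$$\|\hat\beta_c-\beta^*\|=O_p\Big(\sqrt{\frac pn}+b+\sqrt p\,\Big(b+\frac{p\ln^2n}{n}\Big)^2\Big). \tag{1.3}$$
We also prove a lower bound of the same form without the factor $\ln^2n$. For fixed $p$, (1.3) reduces to (1.2). There are three further consequences.

1. The rate $\sqrt{p/n}$ extends from $p\approx n^{1/2}$ to $p\approx n^{3/4}$, and consistency extends to $p\approx n^{4/5}$. Neither exponent can be raised.
2. The effect of smoothing is $b+\sqrt p\,b^2$. Thus the natural guess $\sqrt{p/n}+b$ is false for bounded covariates.
3. The third term of (1.3) is a defect of the estimator, since a constrained version avoids it.

The third term comes from directions whose fitted values are large on about $n/p$ observations and small elsewhere. The score is bounded, so these few observations can offset only a limited imbalance. A bias of order $b+p/n$ in all the other scores can exceed that limit.

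Accordingly, we split the fitted errors into small and large ones. Lemma 2.2 handles the small ones. The main step is Lemma 2.3, which constructs a uniformly bounded approximate solution of the score equation by revealing the errors through shrinking windows. Lemma 2.4 compares the estimator with this solution to control the large errors. The construction is inspired by the preprocessing algorithm of Portnoy and Koenker [16] and the golfing scheme of Gross [7].

Section 2 gives the upper bounds, Section 3 the lower bound, and Section 4 concludes. The longer proofs are in the appendix.

## 2. Main results

Throughout, $p$, $c$ and the distribution may depend on $n$, and $\ell=\ln n$. The norm $\|\cdot\|$ is the Euclidean or operator norm. The letters $C$ and $\lambda$ denote large and small positive constants, which depend only on $\tau$ and the constants in the assumptions. We take $0\le c\le c_0$, where $c_0\le1/3$ is a sufficiently small constant of the same kind.

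### 2.1. Generalized multiquadric function

Let $Z$ be independent of the data, with density $\frac12(1+z^2)^{-3/2}$. For $c>0$, the variable $cZ$ has density $K_c=\rho_{\tau,c}''$. Define
$$\psi_c(t)=\tau-\mathbb P(cZ>t).$$
Then $\psi_c=\rho_{\tau,c}'$ for $c>0$, and $\psi_0$ is the right derivative of $\rho_\tau$.

**Lemma 2.1.** *For $0<c\le1/3$, the density $K_c$ is even and positive, and*
$$K_c(t)\le \frac C{|t|},\qquad |K_c'(t)|\le \frac C{t^2},\qquad \lambda b\le \mathbb E\big[(cZ)^2\,1\{|cZ|\le\tfrac12\}\big]\le\mathbb E\min\{(cZ)^2,1\}\le Cb.$$

The first two bounds follow from $K_c(t)=\frac12c^2(c^2+t^2)^{-3/2}$. The others follow by integrating $K_1(z)\asymp(1+|z|)^{-3}$.

### 2.2. Linear quantile regression with GMQ loss function

We use the assumptions of [6], with constants that are uniform in $n$, $p$ and $x$.

**Assumption A.** $\|X\|_\infty\le B$, and $\Sigma=\mathbb E[XX^\top]\succeq\lambda_0I$ with $\lambda_0>0$.

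**Assumption B.** Given $X=x$, the error in (1.1) has an $L$-Lipschitz density whose value at zero is at least $f_0>0$.

The next three lemmas concern a **fixed design**. The matrix $\mathbf X$ with rows $x_i^\top$ is deterministic and has rank $p$. The errors $\varepsilon_i$ are independent, with $\tau$-quantile zero and densities $f_i$ as in Assumption B. Let $V\subset\mathbb R^n$ be the column space of $\mathbf X$, and let $H$ be the orthogonal projection onto $V$. We assume only that
$$\max_iH_{ii}\le h,\qquad h\ell^3\to0. \tag{2.1}$$
It follows that $p\le nh$ and that $\|v\|_\infty\le\sqrt h\,\|v\|$ for $v\in V$. All probability bounds below are uniform over such designs and errors.

The vector $\hat u=\mathbf X(\hat\beta_c-\beta^*)$ minimizes
$$\mathcal L(u)=\sum_i\{\rho_{\tau,c}(\varepsilon_i-u_i)-\rho_{\tau,c}(\varepsilon_i)\}$$
over $V$. Write
$$G(u)=\sum_i\min\{u_i^2,|u_i|\},\qquad r=\min\Big\{\frac13,\frac{f_0}{8L}\Big\},\qquad \bar b=b+h\ell^2 .$$

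**Lemma 2.2.** *Under (2.1), $\ \sup\{G(u):u\in V,\ \mathcal L(u)\le1\}=O_p(p+nb^2)$.*

This bounds the sum of the large $|\hat u_i|$ only by $p+nb^2$. That is too weak to give the Euclidean rate $\sqrt{p/n}$ once $hp$ is large. The next lemma supplies the missing precision.

**Lemma 2.3.** *Under (2.1), with probability tending to one there is $u^\circ\in V$ such that $\|u^\circ\|_\infty\le r/4$ and*
$$\Big|\sum_i\psi_c(\varepsilon_i-u_i^\circ)\,v_i\Big|\le C\bar b\,\|v\|_1\qquad\text{for all }v\in V.$$

Let $s_i=\operatorname{sign}(\varepsilon_i)\,1\{r\le|\varepsilon_i|\le2r\}$ and $\mathcal B(u)=\{i:s_iu_i\ge3r\}$. The set $\mathcal B(u)$ consists of observations with a moderate error that the fit overshoots.

**Lemma 2.4.** *Assume (2.1).*

*(a) With probability tending to one, $\ \lambda\|u\|^2\le G(u)+\sum_{i\in\mathcal B(u)}u_i^2$ for all $u\in V$.*

*(b) $\sum_{i\in\mathcal B(\hat u)}|\hat u_i|=O_p(n\bar b^2)$.*

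These lemmas give the main theorem.

**Theorem 2.1.** *Let $0\le c\le c_0$, and let $\hat\beta_c$ be any minimizer of $R_{n,c}$.*

*(a) For a fixed design satisfying (2.1),*
$$n^{-1/2}\|\mathbf X(\hat\beta_c-\beta^*)\|=O_p\big(\sqrt{p/n}+b+\sqrt{nh}\,(b+h\ln^2n)^2\big).$$

*(b) Under Assumptions A and B, if $p\ln^3n=o(n)$, then*
$$\|\hat\beta_c-\beta^*\|=O_p\Big(\sqrt{\frac pn}+c^2|\ln c|+\sqrt p\,\Big(c^2|\ln c|+\frac{p\ln^2n}n\Big)^2\Big).$$

*Proof.* By Lemma 2.4 and the bound $\|\hat u\|_\infty\le\sqrt h\|\hat u\|$,
$$\lambda\|\hat u\|^2\le G(\hat u)+\sqrt h\,\|\hat u\|\,O_p(n\bar b^2).$$
Solving this inequality and applying Lemma 2.2 proves (a).

Under Assumption A we have $X^\top\Sigma^{-1}X\le B^2p/\lambda_0$. The matrix Chernoff bound (T2) in the appendix gives $\mathbf X^\top\mathbf X\succeq n\Sigma/2$ with probability tending to one. On this event (2.1) holds with $h=2B^2p/(\lambda_0n)$, and $\|\hat\beta_c-\beta^*\|^2\le2\|\hat u\|^2/(\lambda_0n)$. Now apply (a) conditionally on $\mathbf X$. ∎

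**Remark 2.1.** Since $\|u\|_1\le\sqrt{nG(u)}+G(u)$, Lemma 2.2 gives $n^{-1}\|\hat u\|_1=O_p(\sqrt{p/n}+b)$. The third term therefore disappears if $\|v\|\le Cn^{-1/2}\|v\|_1$ on $V$. This is why it is not seen with Gaussian-like designs.

### 2.3. A constrained estimator

Let $\kappa=c+(p\ell^3/n)^{1/4}$ and
$$\mathcal C=\Big\{\beta:\ \Big|\sum_i\psi_c(y_i-x_i^\top\beta)\,v_i|v_i|\Big|\le\kappa\|v\|^2\ \text{ for all }v\in V\Big\}.$$
Let $\tilde\beta_c$ be a point of $\mathcal C$ with $R_{n,c}(\tilde\beta_c)\le\inf_{\mathcal C}R_{n,c}+1/n$. If $\mathcal C$ is empty, set $\tilde\beta_c=0$.

**Theorem 2.2.** *Under the conditions of Theorem 2.1(b), $\ \|\tilde\beta_c-\beta^*\|=O_p(\sqrt{p/n}+c^2|\ln c|)$.*

The set $\mathcal C$ need not be convex, and we do not claim an efficient algorithm for $\tilde\beta_c$.

## 3. Worst-case examples

The examples amplify an incidental-parameter bias in the sense of Neyman and Scott [14].

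Let $\phi$ be the normal density with variance one and $\tau$-quantile zero. Fix a smooth, even function $\nu\ge0$ supported in $[-2,2]$, with $\nu(t)=\nu_0t^2$ on $[-1,1]$ for some $\nu_0>0$. Scale it so that $|\nu'|\le\phi/2$. Let $\xi$ be a uniform random sign, and give $\varepsilon$ the conditional density
$$f(t\mid\xi)=\phi(t)+\xi\nu'(t). \tag{3.1}$$
This density is smooth and positive, with bounded derivative. Its $\tau$-quantile is zero because $\nu(0)=0$.

Put $J=p-1$, and let $\Gamma$ be uniform on $\{1,\dots,J\}$ and independent of $(\xi,\varepsilon)$. Let $U$ be a $p\times p$ orthogonal matrix with entries at most $\sqrt{2/p}$ in absolute value, such as the discrete cosine matrix. With $\mathbf e_j$ the standard basis of $\mathbb R^J$, set
$$X=U\begin{pmatrix}\sqrt J\,\mathbf e_\Gamma\\ \omega_\Gamma\,\xi\end{pmatrix}. \tag{3.2}$$
We take either $\omega_1=\dots=\omega_J=1$, or $\omega_1=\sqrt J$ and $\omega_2=\dots=\omega_J\in(0,1]$. In both cases $\|X\|_\infty\le3$ and $I\preceq\Sigma\preceq2I$.

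**Theorem 3.1.** *Let $p\ge2$, $p\ln^3n=o(n)$ and $0\le c\le c_0$. For all large $n$ there is a model satisfying Assumptions A and B, with constants depending only on $\tau$, in which*
$$\mathbb P\Big(\|\hat\beta_c-\beta^*\|\ge\lambda\Big\{\sqrt{p/n}+b+\sqrt p\,(b+p/n)^2\Big\}\Big)\ge\frac12 .$$
*With only the term $\sqrt{p/n}$, the statement holds for every estimator.*

Comparing Theorems 2.1 and 3.1 gives the following.

**Corollary 3.1.** *In the range of Theorem 3.1, consider the worst case over Assumptions A and B.*

*(a) If $p=O(n^{3/4}/\ln^2n)$, or if $b\ge p\ln^2n/n$, the rate of $\hat\beta_c$ is exactly $\sqrt{p/n}+b+\sqrt p\,b^2$.*

*(b) If $p=O(n^{3/4}/\ln^2n)$, the rate is $\sqrt{p/n}$ if and only if $c^2|\ln c|=O(\min\{\sqrt{p/n},\,n^{-1/4}\})$. If $p/n^{3/4}\to\infty$, no choice of $c\in[0,c_0]$ gives this rate.*

*(c) Ordinary quantile regression is consistent if $p=o(n^{4/5}/\ln^{8/5}n)$. If $p\ge n^{4/5}$, no choice of $c\in[0,c_0]$ gives consistency.*

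In contrast, Theorem 2.2 shows that $\tilde\beta_0$ attains the minimax rate $\sqrt{p/n}$ throughout.

**Remark 3.1.** The failure does not require heteroscedasticity. When $\tau=1/2$, multiplying $(x_i,y_i)$ by $\xi_i$ leaves $\hat\beta_c$ unchanged. The new errors have density $\phi+\nu'$ and are independent of the covariates. Hence least absolute deviations can be inconsistent at $p\asymp n^{4/5}$ with smooth i.i.d. errors and bounded, well-conditioned covariates.

**Remark 3.2.** For $c>0$, the proofs of Theorems 2.1 and 3.1 use only the form of $\psi_c$ and the properties in Lemma 2.1. Both theorems therefore also hold for the convolution-smoothed estimator of [5, 8] with a Gaussian or logistic kernel, with $b=c^2$.

## 4. Conclusion

We have extended the rate (1.2) to nearly linear dimension without adding a condition on the design. A third term appears, and it places the thresholds for the parametric rate and for consistency at $n^{3/4}$ and $n^{4/5}$.

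Two questions remain. Our bounds differ by at most a factor $\ln^4n$, and only outside the cases of Corollary 3.1(a); we have not closed this gap. We also do not know whether the rate of Theorem 2.2 can be attained in polynomial time.

## Appendix A. Proofs of the lemmas and theorems

We use symmetrization, contraction, Dudley's entropy bound, and the scalar Hoeffding and Bernstein inequalities in their usual forms [2, 11]. We also use four further results.

* **(T1) Dual Sudakov inequality** [11]. Let $g$ be standard Gaussian in $V$, and let $|\cdot|$ be a norm on $V$. The Euclidean unit ball of $V$ is covered by $\exp\{C(\mathbb E|g|)^2/t^2\}$ balls of $|\cdot|$-radius $t$.
* **(T2) Matrix Chernoff inequality** [19]. Let $M$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$. If $\|\mathbb EM\|=\mu$, then $\mathbb P(\|M\|\ge6\mu)\le d\,2^{-6\mu/R}$. If $\mathbb EM=\mu I$, then $\mathbb P(\lambda_{\min}(M)\le\mu/2)\le d\,e^{-\mu/(8R)}$.
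* **(T3) Matrix Hoeffding inequality** [19]. Let $M_i$ be independent, centered, symmetric $d\times d$ matrices with $M_i^2\preceq B_i$ for deterministic $B_i$. Then $\mathbb P(\|\sum M_i\|\ge t)\le2d\exp\{-t^2/(8\|\sum B_i\|)\}$.
* **(T4) Bounded differences and transportation** [2]. Let $P$ be a product law on $N$ coordinates. Suppose that changing one coordinate changes $S$ by at most $a$. Then $\operatorname{Var}_PS\le Na^2/4$, and $\mathbb E_QS-\mathbb E_PS\le a\sqrt{N\,\mathrm{KL}(Q\|P)/2}$ for every law $Q$.

Below, $\sigma_i$ are independent random signs, $H_j$ is the $j$th column of $H$, and $\mathbb P_Z$ is probability over $Z$ alone.

### Preliminary bounds

A density that is $L$-Lipschitz is bounded by $\sqrt L$. Also $f_i\ge f_0/2$ on $[-4r,4r]$. Take $c_0$ so small that $\mathbb P(|cZ|<r)\ge2/3$. The density of $\varepsilon_i-cZ$ is
$$f_{i,c}(t)=\mathbb Ef_i(t+cZ)=-\frac{d}{dt}\mathbb E\psi_c(\varepsilon_i-t).$$
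We have
$$f_0/3\le f_{i,c}(t)\le\sqrt L\quad(|t|\le3r),\qquad |\mathbb E\psi_c(\varepsilon_i)|\le Cb. \tag{A.1}$$
To see the last bound, let $F_i$ be the distribution function of $\varepsilon_i$. By the symmetry of $Z$,
$$\mathbb E\psi_c(\varepsilon_i)=-\tfrac12\mathbb E\{F_i(cZ)+F_i(-cZ)-2F_i(0)\}.$$
The expression in braces is at most $\min\{L(cZ)^2,1\}$ in absolute value, so Lemma 2.1 applies.

Next let $t<t'$, and let $a$ and $a'$ be subgradients of $\rho_{\tau,c}$ at $\varepsilon_i-t$ and $\varepsilon_i-t'$. The definition of $\psi_c$ gives
$$a-a'\ge\mathbb P_Z(t<\varepsilon_i-cZ<t'). \tag{A.2}$$
Suppose that one of $t,t'$ lies in $[-r/4,r/4]$ and the other is $u_i$ with $i\in\mathcal B(u)$. Then $(t,t')$ contains $[\varepsilon_i,\varepsilon_i+r)$ or $(\varepsilon_i-r,\varepsilon_i]$, so
$$a-a'\ge1/3. \tag{A.3}$$

### Proof of Lemma 2.2

Let $g(t)=\min\{t^2,|t|\}$. Integrating (A.1) twice gives
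$$\mathbb E\{\rho_{\tau,c}(\varepsilon_i-t)-\rho_{\tau,c}(\varepsilon_i)\}\ge3\lambda g(t)-Cb|t|.$$
For small $c_0$ we have $Cb\le\lambda$, and then $Cb|t|\le\lambda g(t)+C^2b^2/\lambda$. Hence $\mathbb E\mathcal L(u)\ge2\lambda G(u)-Cnb^2$.

If $G(u)\le z$, then $u=u'+u''$ with $\|u'\|\le\sqrt z$ and $\|u''\|_1\le z$. For $u\in V$ we have $\langle\sigma,u\rangle=\langle H\sigma,u\rangle$. Since the loss is 1-Lipschitz, symmetrization and contraction give
$$\mathbb E\sup_{u\in V,\,G(u)\le z}|\mathcal L(u)-\mathbb E\mathcal L(u)|\le4\sqrt z\,\mathbb E\|H\sigma\|+4z\,\mathbb E\|H\sigma\|_\infty\le C(\sqrt{zp}+z\sqrt{h\ell}).$$

Take $z=M(p+nb^2)$ with $M$ large. With probability at least $1-C(M^{-1/2}+\sqrt{h\ell})$, the supremum is at most $\lambda z$. On that event, $\mathcal L\ge\lambda z-Cnb^2>1$ on $V\cap\{G=z\}$. The set $V\cap\{\mathcal L\le1\}$ is convex and contains zero, so it lies in $\{G<z\}$. ∎

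### Proof of Lemma 2.3

**Step 1: construction.** Let
$$D=\operatorname{diag}(f_{i,c}(0)),\qquad \Pi=\mathbf X(\mathbf X^\top D\mathbf X)^{-1}\mathbf X^\top .$$
Then $\Pi=H\Pi H$, and $\|\Pi\|\le C$ by (A.1). Its columns therefore satisfy $\Pi_j\in V$, $\|\Pi_j\|\le C\sqrt h$ and $0\le\Pi_{jj}\le Ch$. Moreover $\Pi Dv=v$ for $v\in V$.

Put $w_k=r2^{-k}$, and let $k_*$ be the largest $k$ with $w_k\ge h\ell^2$. Since $h\ge1/n$, we have $k_*\le C\ell$.

Start with $u^0=0$, $A_0=\{1,\dots,n\}$ and the trivial $\sigma$-field $\mathcal F_0$. Given an $\mathcal F_k$-measurable $u^k\in V$, set
$$W_i^{k+1}=[u_i^k-w_{k+1},\,u_i^k+w_{k+1}],\qquad A_{k+1}=\{i:\varepsilon_i\in W_i^{k+1}\}.$$
Let $\mathcal F_{k+1}$ be generated by $\mathcal F_k$, the set $A_{k+1}$, and the values $\varepsilon_i$ for $i\notin A_{k+1}$. Writing $m_i^k(t)=\mathbb E[\psi_c(\varepsilon_i-t)\mid\mathcal F_k]$, define
$$\zeta_i^k=m_i^{k+1}(u_i^k)-m_i^k(u_i^k),\qquad \delta^k=\Pi\zeta^k,\qquad u^{k+1}=u^k+\delta^k\,1\{\|\delta^k\|_\infty\le w_{k+1}/4\}.$$
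We will take $u^\circ=u^{k_*}$.

The truncation ensures that $\|u^k\|_\infty\le r/4$ and that $W_i^{k+1}\subset W_i^k\subset[-r/2,r/2]$ for $k\ge1$. Let $I_i^k$ be the middle half of $W_i^k$. These intervals are also nested, and $I_i^{k+1}$ contains both $u_i^k$ and $u_i^{k+1}$.

Given $\mathcal F_k$, the next step reveals a separate function of each error. By induction, for $k\ge1$ the errors $\varepsilon_i$, $i\in A_k$, are independent given $\mathcal F_k$, with densities proportional to $f_i1_{W_i^k}$.

**Step 2: regularity.** Write $d_i^k=-(m_i^k)'$, so that $d_i^0=f_{i,c}$. Let $k\ge1$ and $t\in I_i^k$.

If $i\in A_k$, then
$$d_i^k(t)=\frac{\mathbb E_Z\big[f_i(t+cZ)\,1\{t+cZ\in W_i^k\}\big]}{\int_{W_i^k}f_i}.$$
The denominator is at least $f_0w_k$, and the numerator is at most $\sqrt L$. On $I_i^k$, the Lipschitz constant of the numerator is at most
$$L+2\sqrt L\sup_{|z|\ge w_k/2}K_c(z)\le C/w_k .$$
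For $c=0$ the numerator is simply $f_i(t)$, and the same bounds hold.

If instead $i\in A_{j-1}\setminus A_j$ with $j\le k$, then $|\varepsilon_i-t|\ge w_j/2$. Here $d_i^k(t)=K_c(\varepsilon_i-t)$, or zero if $c=0$. By Lemma 2.1, this function is at most $C/w_j$ and has Lipschitz constant at most $C/w_j^2$.

In both cases
$$\operatorname{Lip}(d_i^k;I_i^k)\le C\gamma_i^k,\qquad \gamma_i^k=\sum_{j=0}^kw_j^{-2}\,1\{i\in A_j\}. \tag{A.4}$$

For $k\ge0$, put $\eta_i^k=d_i^{k+1}(u_i^k)-d_i^k(u_i^k)$. Given $\mathcal F_k$, the pairs $(\zeta_i^k,\eta_i^k)$ are independent, vanish for $i\notin A_k$, and satisfy
$$|\zeta_i^k|\le1,\qquad|\eta_i^k|\le C/w_k .$$
They are also centered. This follows from the identity $\mathbb E[m_i^{k+1}(t)\mid\mathcal F_k]=m_i^k(t)$ and its derivative at $t=u_i^k$. The bounds above justify differentiating under the expectation.

**Step 3: the sets $A_k$.** We claim that, with probability tending to one,
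$$\sum_{i\in A_k}|v_i|^q\le Cw_k\|v\|_q^q\qquad(v\in V,\ q\in\{1,2\},\ k\le k_*). \tag{A.5}$$
This is trivial for $k\le1$. For $k\ge1$ and given $\mathcal F_k$, the indices of $A_k$ pass to $A_{k+1}$ independently. Each does so with probability at most $\frac12(1+4Lw_k/f_0)$. By induction, $A_k$ is stochastically dominated by a set with i.i.d. indicators $\chi_i$ of mean
$$\pi_k=\prod_{j=1}^{k-1}\tfrac12(1+4Lw_j/f_0)\asymp w_k .$$
It suffices to prove (A.5) for that set.

For $q=2$, apply (T2) to $\sum_i\chi_iH_iH_i^\top$, whose mean is $\pi_kH$. The failure probability is at most $n2^{-6\pi_k/h}\le ne^{-\lambda\ell^2}$.

For $q=1$ we argue as in Talagrand [18]. Symmetrization, contraction and Bernstein's inequality, with $|H_{ij}|\le h$, give
$$\mathbb E\sup_{v\in V,\,\|v\|_1\le1}\Big|\sum_i(\chi_i-\pi_k)|v_i|\Big|\le4\,\mathbb E\big\|H(\sigma_i\chi_i)_i\big\|_\infty\le C(\sqrt{\pi_kh\ell}+h\ell).$$
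So the supremum exceeds $\pi_k$ with probability at most $C\sqrt{h\ell/w_k}$. The sum of these probabilities over $k\le k_*$ is $O(\ell^{-1/2})$. This proves the claim.

Summing a geometric series, we see that (A.5) implies
$$\sum_i\gamma_i^k|v_i|^q\le Cw_k^{-1}\|v\|_q^q . \tag{A.6}$$

**Step 4: concentration at one level.** Define
$$\Delta^k=\operatorname{diag}(d_i^k(u_i^k))-D,\qquad Q_j^k=\sum_{i\ne l}H_{ji}\,\eta_i^k\,\Pi_{il}\,\zeta_l^k .$$
The matrix $\Delta^k$ is $\mathcal F_k$-measurable, and $\Delta^0=0$.

Condition on $\mathcal F_k$, and suppose that $A_k$ satisfies (A.5). We show that the following four bounds hold with conditional probability $1-O(n^{-2})$:
$$\|\delta^k\|_\infty\le C\sqrt{hw_k\ell},\qquad \|H\Delta^k\delta^k\|_\infty\le C\|H\Delta^kH\|\sqrt{hw_k\ell}, \tag{A.7}$$
$$\|H\operatorname{diag}(\eta^k)H\|\le C\sqrt{h\ell/w_k},\qquad \|Q^k\|_\infty\le Ch\ell. \tag{A.8}$$

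For an $\mathcal F_k$-measurable $v\in V$, Hoeffding's inequality and (A.5) show that $\langle v,\zeta^k\rangle$ is sub-Gaussian with variance proxy $Cw_k\|v\|^2$. Taking $v=\Pi_j$ and $v=\Pi\Delta^kH_j=\Pi(H\Delta^kH)H_j$ for $j\le n$ gives (A.7).

The first bound in (A.8) is (T3) for $\sum_{i\in A_k}\eta_i^kH_iH_i^\top$. Here we take $B_i=Chw_k^{-2}H_iH_i^\top$, so that $\|\sum_{i\in A_k}B_i\|\le Ch/w_k$.

For the second bound we use the standard decoupling argument. The variable $Q_j^k$ is four times the average, over all subsets $\mathcal S\subset\{1,\dots,n\}$, of
$$\sum_{i\in\mathcal S}H_{ji}\eta_i^kz_i,\qquad\text{where } z_i=\sum_{l\notin\mathcal S}\Pi_{il}\zeta_l^k .$$
Each $z_i$ has $L^\ell$ norm at most $C\sqrt{hw_k\ell}$. Since $n^{1/\ell}=e$, the same is true of $\max_i|z_i|$. The variables $\eta_i^k$, $i\in\mathcal S$, are independent of the $z_i$. Given the $z_i$, the displayed sum has $L^\ell$ norm at most
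$$C\sqrt\ell\,w_k^{-1}\Big(\sum_{i\in A_k}H_{ji}^2\Big)^{1/2}\max_i|z_i|\le C\sqrt{h\ell/w_k}\,\max_i|z_i| .$$
Hence $\|Q_j^k\|_{L^\ell}\le Ch\ell$. By Markov's inequality, $|Q_j^k|>e^3Ch\ell$ has probability at most $n^{-3}$. A union bound over $j$ finishes (A.8).

**Step 5: summation over levels.** With probability tending to one, (A.5) holds and (A.7)–(A.8) hold for all $k<k_*$. We work on this event. For large $n$ no truncation occurs, because $\sqrt{hw_k\ell}\le w_k\ell^{-1/2}$.

By (A.4), the diagonal matrix $\Delta^{k+1}-\Delta^k-\operatorname{diag}(\eta^k)$ has entries bounded by $C\gamma_i^{k+1}\|\delta^k\|_\infty$. Using (A.6) with $q=2$, (A.7) and (A.8), we get
$$\|H(\Delta^{k+1}-\Delta^k)H\|\le C\sqrt{h\ell/w_k}.$$
These bounds grow geometrically in $k$, so $\|H\Delta^kH\|\le C\sqrt{h\ell/w_k}$. Then (A.7) gives
$$\|H\Delta^k\delta^k\|_\infty\le Ch\ell. \tag{A.9}$$

Let $M^k=(m_i^k(u_i^k))_i$. Taylor's formula and (A.4) give
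$$M^{k+1}-M^k=(\zeta^k-D\delta^k)-\Delta^k\delta^k-\operatorname{diag}(\eta^k)\delta^k+R^k,\qquad|R_i^k|\le C\gamma_i^{k+1}hw_k\ell .$$
Take the inner product with $v\in V$ and consider the four terms.

* The first vanishes, since $\Pi Dv=v$.
* The second is at most $Ch\ell\|v\|_1$ in absolute value, by (A.9).
* The third equals, up to sign, $\sum_i\eta_i^k\Pi_{ii}\zeta_i^kv_i+\langle Q^k,v\rangle$. By (A.5) and (A.8), it is at most $Ch\ell\|v\|_1$ in absolute value.
* The fourth obeys the same bound, by (A.6) with $q=1$.

We have $\|M^0\|_\infty\le Cb$ by (A.1), and there are at most $C\ell$ levels. Therefore
$$|\langle M^{k_*},v\rangle|\le C(b+h\ell^2)\|v\|_1 .$$
Finally, $\psi_c(\varepsilon_i-u_i^{k_*})-M_i^{k_*}$ vanishes outside $A_{k_*}$ and is bounded by one. By (A.5), it contributes at most $Cw_{k_*}\|v\|_1\le Ch\ell^2\|v\|_1$. ∎

### Proof of Lemma 2.4

**(a)** Let $\Phi_i$ be independent random functions with $\Phi_i(0)=0$ and $|\Phi_i(s)-\Phi_i(t)|\le|s-t|(|s|+|t|)$. A chaining argument in the manner of Rudelson [17] shows that
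$$\mathbb E\sup_{v\in V,\,\|v\|\le1}\Big|\sum_i\{\Phi_i(v_i)-\mathbb E\Phi_i(v_i)\}\Big|\le C\sqrt{h\ell^3}. \tag{A.10}$$
Indeed, after symmetrization the process is sub-Gaussian for the metric $2\|v-v'\|_\infty$. Let $N(t)$ be the covering number of the unit ball of $V$ in $\|\cdot\|_\infty$. It equals one for $t\ge\sqrt h$. For smaller $t$, (T1) and a volume comparison give
$$\ln N(t)\le\min\{Ch\ell/t^2,\ p\ln(3\sqrt h/t)\}.$$
In Dudley's integral, use the first bound for $t\ge\sqrt h/n$ and the second below that value. This yields (A.10).

Apply (A.10) to $\Phi_i(t)=(s_it)_+^2$, whose mean is at least $f_0rt^2/2$. By homogeneity, with probability tending to one,
$$\sum_i(s_iu_i)_+^2\ge\lambda\|u\|^2\qquad\text{for all }u\in V.$$
For $i\notin\mathcal B(u)$ we have $(s_iu_i)_+^2\le\min\{u_i^2,|u_i|\}$, since $3r\le1$. This proves (a).

**(b)** Work on the event of Lemma 2.3. Put $v=\hat u-u^\circ$ and $a_i=\psi_c(\varepsilon_i-u_i^\circ)$. By optimality there is a vector $\hat a\perp V$ whose entries are subgradients of $\rho_{\tau,c}$ at $\varepsilon_i-\hat u_i$. By monotonicity and Lemma 2.3,
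$$T:=\sum_i|a_i-\hat a_i||v_i|=\langle a-\hat a,v\rangle=\langle a,v\rangle\le C\bar b\|v\|_1 .$$
Let $N_1=\sum_i\min\{|v_i|,1\}$. If $|v_i|>2$, then $|\hat u_i|\ge|v_i|/2>1$. Hence $\|v\|_1\le2N_1+2G(\hat u)$, and
$$T\le C_1\bar b\,\{N_1+G(\hat u)\}. \tag{A.11}$$

We now bound $T$ from below. Fix a number $\vartheta>0$. For $u,u'\in V$, let $O_i$ be the open interval between $u_i$ and $u_i'$ if $|u_i-u_i'|\ge\vartheta$, and the empty set otherwise. Define
$$\Xi=\sup_{u,u'\in V}\sum_i\Big\{\frac13\int_{O_i}f_{i,c}-\mathbb P_Z(\varepsilon_i-cZ\in O_i)\Big\}\ge0 .$$
We claim that $\mathbb E\Xi\le Cp\ell$.

Let $t_i$ and $t_i'$ have density $f_{i,c}$, all independent. We use Jensen's inequality and then offset symmetrization, as in [12], through the identity $\frac13x'-x=\frac23(x'-x)-\frac13(x'+x)$. This gives
$$\mathbb E\Xi\le\mathbb E\sup_{u,u'}\sum_i\Big\{\tfrac131_{O_i}(t_i')-1_{O_i}(t_i)\Big\}\le\tfrac23\,\mathbb E\sup_{u,u'}\sum_i(2\sigma_i-1)1_{O_i}(t_i).$$
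Given the $t_i$, the vector $(1_{O_i}(t_i))_i$ is determined by the signs of $t_i-u_i$, $t_i-u_i'$ and $u_i-u_i'\pm\vartheta$. These are $4n$ affine functions on a space of dimension $2p$, so the vector takes at most $(8n+1)^{2p}$ values. Also $\mathbb Ee^{(2\sigma_i-1)/2}=e^{-1/2}\cosh1<1$. The last expected supremum is therefore at most $4p\ln(8n+1)$, which proves the claim.

Take $(u,u')=(u^\circ,\hat u)$. If $|v_i|\ge\vartheta$, then (A.1) gives $\frac13\int_{O_i}f_{i,c}\ge\lambda_1\min\{|v_i|,1\}$. Thus (A.2) yields
$$T\ge\vartheta\,(\lambda_1N_1-\lambda_1n\vartheta-\Xi).$$
Choose $\vartheta=2C_1\bar b/\lambda_1$ and compare with (A.11). We obtain
$$N_1\le G(\hat u)+C(n\bar b+\Xi)=O_p(n\bar b),$$
by Lemma 2.2 and $p\le nh$. Then (A.11) gives $T=O_p(n\bar b^2)$.

For $i\in\mathcal B(\hat u)$ we have $|v_i|\ge|\hat u_i|/2$, and $|a_i-\hat a_i|\ge1/3$ by (A.3). Hence $\sum_{i\in\mathcal B(\hat u)}|\hat u_i|\le6T$. ∎

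### Proof of Theorem 2.2

Condition on the design as in Theorem 2.1(b). Apply (A.10) to $\Phi_i(t)=\psi_c(\varepsilon_i)t|t|$. By (A.1), $|\mathbb E\Phi_i(t)|\le Cbt^2\le ct^2$ when $c_0$ is small. Hence $\beta^*\in\mathcal C$ with probability tending to one.

On this event, $u=\mathbf X(\tilde\beta_c-\beta^*)$ satisfies $\mathcal L(u)\le1$. The constraints at $\beta^*$ and $\tilde\beta_c$, applied with $v=u$, give
$$\sum_i\{\psi_c(\varepsilon_i)-\psi_c(\varepsilon_i-u_i)\}u_i|u_i|\le2\kappa\|u\|^2 .$$
All the terms are nonnegative. By (A.3), those with $i\in\mathcal B(u)$ are at least $u_i^2/3$. Lemma 2.4(a) now gives $\lambda\|u\|^2\le G(u)+6\kappa\|u\|^2$. For small $c_0$ and large $n$ we have $6\kappa\le\lambda/2$, and Lemma 2.2 completes the proof. ∎

### Proof of Theorem 3.1

**Step 1: one group.** Let $c>0$, and let $(\xi_i,\varepsilon_i)$, $i\le N$, be i.i.d. from (3.1). Define
$$S(t)=\sum_{i\le N}\xi_i\,\psi_c(\varepsilon_i-\xi_it-\hat\alpha),\qquad\text{where}\quad\sum_{i\le N}\psi_c(\varepsilon_i-\xi_it-\hat\alpha)=0 .$$
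We show that, for $N$ larger than a constant,
$$|S(t)|\le N,\qquad\operatorname{Var}S(t)\le CN,\qquad \mathbb ES(t)\le-\lambda(Nb+1)+CN|t|. \tag{A.12}$$

The first bound is clear. If one observation is replaced, its score changes by at most one. All the other scores move in a common direction, and their total change is at most one because the scores sum to zero. Thus $S$ changes by at most three, and (T4) gives the variance bound.

The function $\ln f(\cdot\mid\xi)$ has a bounded second derivative. So the law of $(\xi_i,\varepsilon_i-\xi_it)_{i\le N}$ has Kullback–Leibler divergence at most $CNt^2$ from its law at $t=0$. By (T4), $\mathbb ES(t)\le\mathbb ES(0)+CN|t|$.

It remains to bound $\mathbb ES(0)$. Fix $\varepsilon_2,\dots,\varepsilon_N$, and let $a(x)$ be the score of the first observation when $\varepsilon_1=x$ and $t=0$. For $y\in\mathbb R$, let $\alpha(y)$ solve
$$\psi_c(y)+\sum_{j\ge2}\psi_c(\varepsilon_j-\alpha)=0 .$$
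For large $N$ the solution exists, and it is continuous and increasing in $y$. The map $x(y)=y+\alpha(y)$ is an increasing bijection of $\mathbb R$, and $a(x(y))=\psi_c(y)$. Integration by parts gives
$$\mathbb E[\xi_1a(\varepsilon_1)\mid\varepsilon_2,\dots,\varepsilon_N]=\int\nu'(x)a(x)\,dx=-\int\nu(x(y))K_c(y)\,dy .$$
Therefore $\mathbb ES(0)=-N\,\mathbb E\nu(x(cZ))$. We bound this expectation from below in two ways.

For small $c_0$, (A.1) gives $\mathbb E\psi_c(\varepsilon-\frac12)\le-\lambda$ and $\mathbb E\psi_c(\varepsilon+\frac12)\ge\lambda$. By Hoeffding's inequality, the event $\mathcal D=\{\sup_y|\alpha(y)|\le\frac12\}$ has probability at least $0.9$ for large $N$.

On $\mathcal D$, for $0\le y\le\frac12$, the points $x(\pm y)$ lie in $[-1,1]$ and are at least $2y$ apart. Hence $\nu(x(y))+\nu(x(-y))\ge2\nu_0y^2$. Lemma 2.1 then gives $\mathbb E\nu(x(cZ))\ge\lambda b$.

Next fix $|y|\le\frac12$. The errors $\varepsilon_2,\dots,\varepsilon_N$ are marginally i.i.d. normal. If $\bar\varepsilon$ is their mean, then $\alpha(y)-\bar\varepsilon$ is translation invariant, and so it is independent of $\bar\varepsilon$. Thus $x(y)$ has a density bounded by $\sqrt{N/(2\pi)}$, and
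$$\mathbb P\big(|x(y)|\le\tfrac12N^{-1/2}\big)<0.4 .$$
Intersecting the complement with $\mathcal D$ gives $\mathbb E\nu(x(y))\ge\nu_0/(8N)$. Hence $\mathbb E\nu(x(cZ))\ge\lambda/N$, and (A.12) follows.

**Step 2: the profiled objective.** Use the design (3.2), and put $\mu=b+p/n$. With probability tending to one, every group $\{i:\Gamma_i=j\}$ has size between $n/(2J)$ and $2n/J$. Condition on group labels with this property.

If $c=0$, we run the argument with shape parameter $n^{-3}$, keeping $\mu=p/n$. This is enough because $0\le\rho_{\tau,c}-\rho_\tau\le c/2$, so $\hat\beta_0$ minimizes $nR_{n,n^{-3}}$ to within $n^{-2}$.

Let $\theta$ be the last coordinate of $U^\top(\beta-\beta^*)$, and let $\hat\theta$ be its value at the estimator. Let $\Psi(\theta)$ be the minimum of the total loss over the other coordinates. Then $\Psi$ is convex, $\Psi(\hat\theta)\le\min\Psi+n^{-2}$, and
$$\Psi'(\theta)=-\sum_j\omega_jS_j(\omega_j\theta),$$
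where the $S_j$ are the independent group scores of Step 1. By (A.12), there are constants $\lambda_2,\lambda_3>0$ with
$$\mathbb ES_j(-\lambda_2\mu)\le-\lambda_3n\mu/J .$$

Let $M$ be a large constant, and suppose that $\sqrt n\,\mu\ge M$. For any fixed set $\mathcal J$ of at least $J/2$ groups, Chebyshev's inequality gives
$$-\sum_{j\in\mathcal J}S_j(-\lambda_2\mu)\ge\lambda_3n\mu/4\qquad\text{with probability at least }0.9. \tag{A.13}$$
Since $n\mu^2\ge1/n$, convexity also gives, for any $\theta_0>0$ and large $n$,
$$\theta_0\Psi'(-\theta_0)\ge\lambda n\mu^2\quad\Longrightarrow\quad\hat\theta<-\theta_0/2\quad\Longrightarrow\quad\|\hat\beta_c-\beta^*\|\ge\theta_0/2. \tag{A.14}$$

**Step 3: three lower bounds.**

*(i) Suppose that $\sqrt p\,\mu\ge M$.* Then $\sqrt n\,\mu\ge M$ and $J\ge2$. Take $\omega_1=\sqrt J$, and $\omega_j=\omega:=M/(\sqrt p\,\mu)$ for $j\ge2$. Put
$$\theta_0=\lambda_2\mu/\omega=\lambda_2\sqrt p\,\mu^2/M .$$
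The first group contributes at most $2n/\sqrt J\le3n/\sqrt p$ to $|\Psi'|$. On the event (A.13) for the other groups, and for $M$ large enough,
$$\Psi'(-\theta_0)\ge\Big(\frac{\lambda_3M}4-3\Big)\frac n{\sqrt p}\ge\frac n{\sqrt p}.$$
By (A.14), the error is at least $\lambda\sqrt p\,\mu^2$.

*(ii) Suppose that $\sqrt n\,\mu\ge M$.* Take all $\omega_j=1$ and $\theta_0=\lambda_2\mu$. By (A.13) and (A.14), the error is at least $\lambda\mu$ with conditional probability at least $0.9$.

*(iii) In every case,* take all $\omega_j=1$ and errors with density $\phi$, independent of $X$. The group sizes give $\mathbf X^\top\mathbf X\preceq4nI$. Under the prior $\beta^*\sim N(0,I/n)$, the posterior is normal with covariance at least $I/(5n)$. By Anderson's inequality, every ball of radius $\lambda\sqrt{p/n}$ has posterior mass at most $\mathbb P(\chi_p^2\le5\lambda^2p)\le1/4$ when $\lambda$ is small. So for every estimator there is a $\beta^*$ at which the error is at least $\lambda\sqrt{p/n}$ with probability at least $3/4-o(1)$.

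If (i) does not apply, then $\sqrt p\,\mu^2\le M\mu$. If (ii) does not apply, then $\mu\le M\sqrt{p/n}$. The largest applicable bound is therefore at least a constant multiple of $\sqrt{p/n}+b+\sqrt p\,\mu^2$. ∎
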